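# Every Gough–Stewart Platform Has a Singular Attitude, and Sharp Rotation Limits for Parallel Robots with Ideal Cables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper establishes design-independent limits on how far the payload of a cable-driven parallel robot (CDPR) can rotate about a fixed position while its cables can still exert every wrench. The cables are straight and massless, with point attachments and no upper tension limit. A topological argument shows that every six-leg Gough–Stewart platform has a singular attitude at every position. It follows that seven cables never give wrench closure at all attitudes. Eight cables are shown to suffice when collisions are disregarded. For a payload whose radius is a fraction $\varepsilon<1$ of the distance to the nearest winch, the closure margin drops to at most $\varepsilon/(1-\varepsilon)$ within a quarter turn of any attitude with seven cables, and within a half turn with eight. With collisions again disregarded, both angles are sharp as $\varepsilon\to0$, and nine cables can keep a fixed margin at every attitude. Finally, an explicit seven-cable robot with a crank-shaped wire payload rotates without limit about one axis, in wrench closure and without collisions.

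## I. INTRODUCTION

The cables of a cable-driven parallel robot (CDPR) can only pull. A six degree-of-freedom payload therefore needs at least seven cables to receive an arbitrary wrench, a property called wrench closure [1], [2]. Seven cables are enough at one pose, and practical designs keep closure over large translations. Their range of rotation is usually small, which is a recognized drawback of these robots [3].

This range also determines what is required of a pose controller. Cheah, Hayes, and Caverly [4] developed an adaptive passivity-based controller that works with Euler angles, the quaternion, or the direction cosine matrix (DCM). Their DCM-based error becomes singular at a rotation of $\pi/2$ rad, and they expect this range to cover the workspace of most over-constrained CDPRs. Their remark raises the question studied here: is the small rotational workspace a habit of design, or is it forced by the number of cables?

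Earlier work mostly treats a given robot or a given family. Fichter [5] found that the symmetric Gough–Stewart platform is singular after a quarter turn about the vertical. Merlet [6] classified singular configurations using line geometry, Jiang and Gosselin [7] computed singularity-free orientation workspaces, and Coste and Moussa [8] proved that the singular locus of a general platform is rational. Large rotations of CDPRs have been obtained with an added wrist [9], with cables wrapped around a planar payload [10], and with nine or twelve cables that permit a full turn about one axis [3]. Topological proofs that singularities are unavoidable are known for serial arms [11]. The results below appear to be the first bounds on wrench-closed rotation that apply to every cable arrangement.

This paper makes four contributions, all for ideal cables and rotation about a fixed position.

1. Every Gough–Stewart platform has a singular attitude at every position, with no assumption on its geometry (Theorem 1).
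2. The least number of cables that gives closure at all attitudes is eight, if collisions are disregarded (Theorem 2).
3. In the limit of a small payload, the largest ball of attitudes that can be held with a nonvanishing margin has limiting radius $\pi/2$ for seven cables and $\pi$ for eight. Nine cables can hold all of $SO(3)$. Collisions are disregarded in the designs that attain these values (Theorem 3).
4. Seven cables, the fewest possible, permit unlimited rotation about one axis in closure and without collisions, for a payload idealized as a wire (Theorem 4). This improves on the nine cables of [3].

The link with [4] is direct. For a small payload, the cable lengths form an attitude error that is linear in the DCM. The $\pi/2$ singularity in [4] turns out to be unavoidable for every such error with three components, and the same obstruction limits seven-cable robots.

Several classical ideas are used. Distances are written as quadratic forms in the quaternion, as in Davenport's method of attitude determination [12]. The designs use astatic equilibria, that is, force systems that remain balanced when the body rotates. Two of them start from platforms with concurrent legs, and avoiding collisions through the shape of the payload follows the approach of [3]. Further credit is given where it applies.

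Section II introduces the notation and the model. Section III states and proves the results, Section IV gives two numerical examples, and Section V concludes.

## II. PRELIMINARIES

### A. Notation, Definitions and Theorems

The identity matrix is $\mathbf 1$, the standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $\omega^\times x=\omega\times x$. The attitude of the payload is the rotation matrix $R\in SO(3)$, which is the transpose of the DCM. The distance between $R$ and $R_0$ is the rotation angle of $RR_0^{\mathsf T}$, and lies in $[0,\pi]$. The *tilt* of $R$ is $\arccos R_{33}$. It never exceeds the rotation angle of $R$.

**Definition 1 (Closure).** Vectors $w_1,\dots,w_m\in\mathbb R^6$ are *in closure* if their nonnegative combinations fill $\mathbb R^6$.

The following facts are standard [13].

- **(P1)** Closure holds if and only if no $\xi\neq0$ satisfies $\xi^{\mathsf T}w_i\ge0$ for all $i$.
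- **(P2)** Closure holds if and only if the $w_i$ span $\mathbb R^6$ and $\sum c_iw_i=0$ for some $c_1,\dots,c_m>0$. In that case any $m-1$ of the vectors still span $\mathbb R^6$.
- **(P3)** Closure is unaffected by positive rescaling of each $w_i$ or by an invertible linear map of $\mathbb R^6$. If continuous vectors $w_i(R)$ are in closure on a compact set, so are all uniformly small perturbations of them.

Two topological tools are needed. The first is the hairy ball theorem: the sphere $S^2$ has no continuous nowhere-zero tangent vector field and, being simply connected, no continuous tangent line field. The second is the Euler class of an oriented plane bundle [14]. It is represented by the curvature form of any metric connection, up to a fixed factor. Its square is the first Pontryagin class of the bundle.

Throughout, $\theta_k=2\pi k/5$ for $k=1,\dots,5$, and $\mathrm i$ is the imaginary unit. The discrete Fourier transform gives, for real $c_0$ and complex $c_1,c_2$,

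$$
c_0+\operatorname{Re}\big(c_1e^{\mathrm i\theta_k}+c_2e^{2\mathrm i\theta_k}\big)=0\ \text{ for all }k\quad\Longrightarrow\quad c_0=c_1=c_2=0. \tag{1}
$$

### B. CDPR Kinematics and Statics

Choose any payload-fixed reference point and hold it at any position, which is taken as the origin. Cable $i$ is a straight segment from the payload point $b_i$, resolved in the payload frame, to the winch exit point $a_i$, resolved in the inertial frame. With $d_i=a_i-Rb_i$, its wrench is a nonnegative multiple of

$$
w_i(R)=\begin{bmatrix}d_i\\ Rb_i\times a_i\end{bmatrix}. \tag{2}
$$

The CDPR is *wrench-closed at $R$* if all $d_i$ are nonzero and the $w_i(R)$ are in closure. This notion takes no help from gravity. It is what allows a force distribution algorithm to realize every commanded wrench with positive tensions.

A Gough–Stewart platform has six legs of the form (2) that can both push and pull. It is *singular at $R$* if its six wrenches are linearly dependent.

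For a twist $\xi=(v,\omega)$ resolved in the inertial frame, write $\Omega=\omega^\times R$. Then

$$
\xi^{\mathsf T}w_i=d_i^{\mathsf T}(v+\Omega b_i)=a_i^{\mathsf T}(v+\Omega b_i)-b_i^{\mathsf T}R^{\mathsf T}v=-\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|d_i\|^2. \tag{3}
$$

If $a_i=Lu_i$ and $L\to\infty$, then $w_i/L$ converges uniformly on $SO(3)$ to

$$
w_i^\infty(R)=\begin{bmatrix}u_i\\ Rb_i\times u_i\end{bmatrix},\qquad \xi^{\mathsf T}w_i^\infty=u_i^{\mathsf T}(v+\Omega b_i). \tag{4}
$$

This limit is called a *distant cable*. The vector $u_i$ need not have unit length. By (P3), in a design that is in closure on a compact set, distant cables can be replaced by sufficiently long ordinary ones.

The moments in (2) and (4) are bilinear in the two vectors that define a cable. Hence $\sum_iRb_i\times a_i$ depends only on $R$ and the matrix $\sum_ia_ib_i^{\mathsf T}$, and likewise with $u_i$ in place of $a_i$.

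Let $r=\max_i\|b_i\|>0$ be the payload radius, and let $\varepsilon=r/\min_i\|a_i\|$. The *closure margin* is the quality measure of Ferrari and Canny [15],

$$
\mu(R)=\min_{\|\xi\|=1}\ \max_i\ \xi^{\mathsf T}\hat w_i,\qquad \hat w_i=\frac1{\|d_i\|}\begin{bmatrix}d_i\\ Rb_i\times a_i/r\end{bmatrix}. \tag{5}
$$

The CDPR is wrench-closed exactly when $\mu>0$. In that case $1/\mu$ is the total tension needed to produce the least favorable unit wrench, with moments divided by $r$.

## III. SINGULARITY AND WRENCH-CLOSURE ANALYSES

This section first treats robots of arbitrary geometry. It then studies attitude errors that are linear in the DCM, applies them to small payloads, and ends with rotation about a single axis.

### A. Robots of Arbitrary Geometry

Let $G\cong S^2\times S^2$ be the manifold of oriented two-dimensional subspaces of $\mathbb R^4$.

**Lemma 1.** *Let $S$ be a smooth map from $G$ to the real symmetric $4\times4$ matrices. Then some plane $P\in G$ contains an eigenvector of $S(P)$.*

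*Proof.* Let $\mathcal E$ and $\mathcal E^\perp$ be the oriented plane bundles over $G$ with fibers $P$ and $P^\perp$. Let $e,f\in H^2(G;\mathbb R)\cong\mathbb R^2$ be their Euler classes. The sum of the two bundles is trivial, so its Euler and Pontryagin classes vanish:

$$
ef=0,\qquad e^2+f^2=0.
$$

On the sphere of planes that contain a fixed vector, $\mathcal E$ is trivial and $\mathcal E^\perp$ is the tangent bundle of $S^2$, up to orientation. On the sphere of planes orthogonal to that vector, the roles are exchanged. Hence $e$ and $f$ form a basis of $H^2$, and Poincaré duality gives $e^2\ne0$. The basis $g_+=e-f$, $g_-=e+f$ therefore satisfies

$$
g_+^2=g_-^2=0,\qquad g_+g_-=2e^2\neq0. \tag{6}
$$

Suppose that no plane contains an eigenvector. For $q\in P$, decompose $S(P)q=Aq+Bq$, where $A:P\to P$ is symmetric and $B:P\to P^\perp$. Let $A_0$ be the traceless part of $A$. It is a section of the plane bundle of traceless symmetric endomorphisms of $\mathcal E$. Rotating $P$ through an angle rotates such an endomorphism through twice that angle, so this bundle, suitably oriented, has Euler class $2e=g_++g_-$.

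Where $A_0=0$, any nonzero vector in the kernel of $B$ would be an eigenvector of $S(P)$. The compact zero set of $A_0$ therefore lies in the union of the disjoint open sets

$$
U_+=\{\det B>0\},\qquad U_-=\{\det B<0\}.
$$

Using a cutoff function, choose a metric connection for which $A_0/\|A_0\|$ is parallel outside a compact subset of $U_+\cup U_-$. Its curvature vanishes outside that subset. Consequently

$$
g_++g_-=z_++z_-,
$$

where $z_\pm$ is the class of a closed form compactly supported in $U_\pm$.

On $U_+$, the map $B$ is an orientation-preserving isomorphism from $\mathcal E$ to $\mathcal E^\perp$. Thus $g_+$ is exact on $U_+$, and Stokes' theorem gives $z_+g_+=0$. On $U_-$ the isomorphism reverses orientation, so $z_-g_-=0$. By (6), $z_+$ is a multiple of $g_+$ and $z_-$ is a multiple of $g_-$. Their sum is $g_++g_-$, so $z_\pm=g_\pm$ and $z_+z_-\ne0$. This is impossible for classes represented by forms with disjoint supports. ∎

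**Theorem 1.** *For any $a_1,\dots,a_6,b_1,\dots,b_6\in\mathbb R^3$, there is an $R\in SO(3)$ at which $w_1(R),\dots,w_6(R)$ are linearly dependent. That is, every Gough–Stewart platform has a singular attitude at every position.*

*Proof.* Identify $\mathbb R^4$ with the quaternions and $\mathbb R^3$ with the pure quaternions, so that $Rb=qb\bar q$ for a unit quaternion $q$. Define $4\times4$ matrices by

$$
K_iq=a_iq-qb_i,\qquad S_i=K_i^{\mathsf T}K_i.
$$

Multiplication by a pure quaternion on either side is skew-symmetric, so $K_i$ is skew-symmetric. For a unit quaternion $q$,

$$
K_iq=d_iq,\qquad q^{\mathsf T}S_iq=\|d_i\|^2.
$$

For $c\in\mathbb R^6$, put $K_c=\sum c_iK_i$ and $S_c=\sum c_iS_i$. If $K_cq=0$, then the force $\sum c_id_i$ vanishes. If $q$ is an eigenvector of $S_c$, then $q$ is a critical point of $\sum c_i\|d_i\|^2$ on the unit sphere. By (3) with $v=0$, the moment $\sum c_iRb_i\times a_i$ then vanishes. It therefore suffices to find $c\ne0$ and an eigenvector of $S_c$ in the kernel of $K_c$.

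If $K_c=0$ for some $c\neq0$, any eigenvector of $S_c$ will do. Otherwise $c\mapsto K_c$ is an isomorphism onto the six-dimensional space of skew-symmetric $4\times4$ matrices. For $P\in G$, let $c(P)$ be the unique vector for which $K_{c(P)}$ vanishes on $P$ and acts on $P^\perp$ as the positive quarter turn. This vector is nonzero and depends smoothly on $P$. Lemma 1, applied to $P\mapsto S_{c(P)}$, gives the required eigenvector. ∎

The next two lemmas are used to construct robots. The first shows that a group of cables that almost balance each other can pretension all the remaining cables through its small residual wrench.

**Lemma 2.** *Let $\mathcal K\subset SO(3)$ be compact, and let $w_1^\eta(R),\dots,w_m^\eta(R)$ be continuous in $(\eta,R)\in[0,1]\times\mathcal K$. Suppose that the $w_i^0(R)$ span $\mathbb R^6$ for every $R\in\mathcal K$. Suppose also that, for some $k<m$ and uniformly on $\mathcal K$,*

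$$
\sum_{i\le k}w_i^\eta=-\eta\Big(\sigma+\sum_{j>k}w_j^0\Big)+o(\eta), \tag{7}
$$

*where $\sigma(R)$ is continuous and lies in the span of $w_1^0(R),\dots,w_k^0(R)$. Then the $w_i^\eta$ are in closure on $\mathcal K$ for all sufficiently small $\eta>0$.*

*Proof.* Otherwise, (P1) and compactness give positive $\eta_n\to0$, attitudes $R_n\to R$, and unit vectors $\xi_n\to\xi$ such that $\xi_n^{\mathsf T}w_i^{\eta_n}(R_n)\ge0$ for all $i$. In the limit, $\xi^{\mathsf T}w_i^0(R)\ge0$ for all $i$.

By (7), the first $k$ vectors $w_i^0$ sum to zero. Hence $\xi$ is orthogonal to each of them, and also to $\sigma(R)$. Now add the first $k$ inequalities at step $n$, divide by $\eta_n$, and pass to the limit. This yields $\xi^{\mathsf T}\sum_{j>k}w_j^0(R)\le0$. Thus $\xi$ is orthogonal to the remaining vectors as well, contrary to the spanning assumption. ∎

**Lemma 3.** *Fix a payload point $b_0$ and a compact set $\mathcal K\subset SO(3)$. Consider a family of ordinary or distant cables whose wrenches have moments $n_j(R)$ about $Rb_0$. Suppose that these moments span $\mathbb R^3$ on $\mathcal K$, and that $\sum_jn_j=\sum_jR\beta_j\times p_j$ for constant vectors $\beta_j,p_j$. Then four distant cables can be added so that closure holds on $\mathcal K$.*

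*Proof.* Take all moments about $Rb_0$, which is allowed by (P3). Choose $u_1,\dots,u_4$ that span $\mathbb R^3$ and sum to zero. Then choose $\gamma_1,\dots,\gamma_4$ such that $\sum_iu_i\gamma_i^{\mathsf T}=-\sum_jp_j\beta_j^{\mathsf T}$. Attach the new cables at $b_0+\eta\gamma_i$.

Their wrenches $(u_i,\eta R\gamma_i\times u_i)$ sum to $(0,-\eta\sum_jn_j)$. At $\eta=0$ they span the pure forces, so the whole family spans $\mathbb R^6$. Equation (7) holds with $k=4$ and with $\sigma$ a pure force, and Lemma 2 applies. ∎

**Theorem 2.** *A CDPR with at most seven cables has, at every position, an attitude at which it is not wrench-closed. With collisions disregarded, there is an eight-cable CDPR that is wrench-closed at all attitudes throughout an open set of positions.*

*Proof.* Repeating a cable does not affect closure, so the first statement need only be proved for $m=7$. By (P2), closure at $R$ requires the first six wrenches to be independent. Theorem 1 gives an attitude at which they are not.

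For the second statement, let $b_0=e_3$ and $0<\delta\le1$. Attach four cables at the points $b_0+\beta_j$, where

$$
\begin{aligned}
a_5&=4e_1,& a_6&=4e_2,& a_7&=4e_3,& a_8&=0,\\
\beta_5&=e_1+\delta e_2,\quad& \beta_6&=e_1,\quad& \beta_7&=-2e_1,\quad& \beta_8&=-\delta e_2.
\end{aligned}
$$

Since $1\le\|b_0+\beta_j\|\le\sqrt5$, no cable length vanishes. The moments about $Rb_0$ are $n_j=R\beta_j\times(a_j-Re_3)$. The $\beta_j$ sum to zero, so $\sum_jn_j=\sum_jR\beta_j\times a_j$. Moreover, $n_8=\delta Re_1$.

The plane through $a_5,a_6,a_7$ lies at distance $4/\sqrt3>1$ from the origin. The three vectors $a_j-Re_3$, $j=5,6,7$, therefore form a basis for every $R$. At $\delta=0$, it follows that $n_5,n_6,n_7$ span $(Re_1)^\perp$. By compactness, $n_5,n_6,n_7$ and $Re_1$ span $\mathbb R^3$ on all of $SO(3)$ when $\delta$ is small.

Fix such a $\delta>0$. Lemma 3 supplies four distant cables that give closure on $SO(3)$. By (P3), they can be replaced by ordinary cables, and closure persists at all nearby positions. ∎

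**Corollary 1.** *With collisions disregarded, seven is the least number of push–pull legs whose wrenches can span $\mathbb R^6$ at every attitude at some position.*

*Proof.* Theorem 1 excludes six legs. By (P2), any seven of the eight cables in Theorem 2 can serve as the legs. ∎

The construction in Theorem 2 places one winch exit point at the center of rotation, and it gives no useful lower bound on the margin. Section III-C determines what is possible when all winches are far from the payload and the margin must stay bounded away from zero.

### B. Attitude Errors Linear in the DCM

A linear map $F:\mathbb R^{3\times3}\to\mathbb R^n$ is called *singular at $R$* if $F(\omega^\times R)=0$ for some $\omega\ne0$. This means that the rate of $F(R)$ does not determine the angular velocity. In the proofs of this subsection, replacing $F$ by $X\mapsto F(XR_0)$ reduces the statement to $R_0=\mathbf 1$.

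#### 1) Three Components

**Lemma 4.** *Every linear map $F:\mathbb R^{3\times3}\to\mathbb R^3$ is singular at some attitude within distance $\pi/2$ of any given $R_0$.*

*Proof.* If $F$ is singular at $\mathbf 1$, there is nothing to prove. Otherwise, compose $F$ with an invertible matrix so that $F(\omega^\times)=\omega$ for all $\omega$.

Apply the hairy ball theorem to the tangential part of $n\mapsto F((n^\times)^2)$ on the unit sphere. It gives a unit vector $n$ and a scalar $\lambda$ with $F((n^\times)^2)=\lambda n$. For $R=\exp(\phi n^\times)$, Rodrigues' formula gives $n^\times R=\cos\phi\,n^\times+\sin\phi\,(n^\times)^2$. Hence

$$
F(n^\times R)=(\cos\phi+\lambda\sin\phi)\,n,
$$

which vanishes for some $\phi\in[-\pi/2,\pi/2]$. ∎

The DCM-based attitude error of [4] is a map of this kind, and it is nonsingular at all rotation angles below $\pi/2$. Lemma 4 shows that no three-component error linear in the DCM has a larger nonsingular ball.

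#### 2) Four Components

The next lemma is closely related to Whitney's theorem that a projective plane embedded in $\mathbb R^4$ has no nowhere-zero normal field [16]. A direct proof is given.

**Lemma 5.** *Every linear map $F:\mathbb R^{3\times3}\to\mathbb R^4$ is singular at some attitude at distance exactly $\pi$ from any given $R_0$.*

*Proof.* The half turns are $R_n=2nn^{\mathsf T}-\mathbf 1$ with $\|n\|=1$. Write $\omega=\gamma n+n\times y$ with $y\perp n$. Then

$$
\omega^\times R_n=-\gamma n^\times+ny^{\mathsf T}+yn^{\mathsf T}. \tag{8}
$$

Let $\mathcal V$ be the five-dimensional space of traceless symmetric $3\times3$ matrices. An element of $\mathcal V$ equals $ny^{\mathsf T}+yn^{\mathsf T}$ for some $y\perp n$ exactly when its quadratic form vanishes on $n^\perp$. Every element of $\mathcal V$ with zero determinant has eigenvalues $\lambda,-\lambda,0$, and so has this form for some $n$.

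Suppose that $F$ is nonsingular at every half turn. By (8), every nonzero element of $\mathcal V\cap\ker F$ is then invertible. The determinant is an odd function, so this kernel contains no plane. It is therefore a line $\mathbb RZ$, and $F(\mathcal V)=\mathbb R^4$. Choose the sign of $Z$ so that it has two positive eigenvalues. Choose also a linear map $A:\mathbb R^3\to\mathcal V$ with $F(A(n))=F(n^\times)$.

For no $n$ and $t$ does the form $A(n)-tZ$ vanish on $n^\perp$. If it did, it would equal $ny^{\mathsf T}+yn^{\mathsf T}$, and $F$ would annihilate (8) with $\gamma=1$.

Let $\mathcal Q$ be the bundle over $S^2$ whose fiber at $n$ consists of the quadratic forms on $n^\perp$. Every plane $n^\perp$ contains a vector on which $Z$ is positive. Thus $(1-s)Z+s\mathbf 1$ restricts to a nowhere-zero section of $\mathcal Q$ for each $s\in[0,1]$. By homotopy invariance of vector bundles, $\mathcal Q/\mathbb RZ$ is isomorphic to $\mathcal Q/\mathbb R\mathbf 1$, which is the bundle of traceless forms.

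The map $A$ gives a nowhere-zero section of $\mathcal Q/\mathbb RZ$. There is therefore a nowhere-zero field of traceless forms on the tangent planes of $S^2$. Its positive eigendirections form a line field, which contradicts the hairy ball theorem. ∎

### C. Small Payloads

The following eight-cable robot will show that the half turn in Lemma 5 can be approached. Its analysis is exact for every cable length.

**Lemma 6.** *Let $L>1$, and define five cables by*

$$
a_k=L(\cos\theta_k,\ \sin\theta_k,\ -1),\qquad b_k=(\cos2\theta_k,\ -\sin2\theta_k,\ 0).
$$

*Add three cables from $Le_3$ to the vertices of an equilateral triangle inscribed in the unit circle of the payload plane $e_3^\perp$. This CDPR is wrench-closed at every attitude whose tilt $\vartheta<\pi$ satisfies*

$$
2t^2+t<L,\qquad t=\tan(\vartheta/2). \tag{9}
$$

*Its distant-cable limit is in closure whenever $\vartheta<\pi$.*

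*Proof.* Give the five lower cables weight $c_i=1$ and the three upper cables weight $c_i=5/3$. Then $\sum c_ia_i$, $\sum c_ib_i$ and $\sum c_ia_ib_i^{\mathsf T}$ all vanish. Hence $\sum c_iw_i=0$ at every attitude, and the same holds in the distant limit. By (P2), it remains to show that a twist orthogonal to all eight wrenches is zero.

Put $\lambda=1/L$, with $\lambda=0$ in the distant limit, and put $v'=R^{\mathsf T}v$. Define

$$
V=v_1+\mathrm iv_2,\qquad V'=v_1'+\mathrm iv_2',\qquad N=\Omega_{31}+\mathrm i\Omega_{32}.
$$

The upper left $2\times2$ block of $\Omega$ acts on complex numbers as $b\mapsto Xb+Y\bar b$, where

$$
2X=\Omega_{11}+\Omega_{22}+\mathrm i(\Omega_{21}-\Omega_{12}),\qquad 2Y=\Omega_{11}-\Omega_{22}+\mathrm i(\Omega_{21}+\Omega_{12}).
$$

By (3), the three upper cables give $v_3=0$ and $N=\lambda V'$. Using $e^{-3\mathrm i\theta_k}=e^{2\mathrm i\theta_k}$, the five lower cables then give

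$$
\operatorname{Re}\big[(\bar V+Y)e^{\mathrm i\theta_k}+(X-2\lambda V')e^{2\mathrm i\theta_k}\big]=0. \tag{10}
$$

By (1), $Y=-\bar V$ and $X=2\lambda V'$. Since $|V'|\le\|v\|=|V|$,

$$
|X|\le2\lambda|Y|,\qquad |N|\le\lambda|Y|. \tag{11}
$$

Multiplying $\Omega$ on either side by a rotation about $e_3$ does not change $|X|$, $|Y|$ or $|N|$. To compare these moduli, one may therefore take $R=\exp(\vartheta e_1^\times)$. With $c=\cos\vartheta$ and $s=\sin\vartheta$,

$$
\begin{aligned}
2X&=-s\omega_1+\mathrm i\big((1+c)\omega_3-s\omega_2\big),\\
2Y&=s\omega_1+\mathrm i\big((1-c)\omega_3+s\omega_2\big),\\
N&=-\omega_2+\mathrm ic\,\omega_1.
\end{aligned}
$$

The half-angle identities give $Y=-t^2\bar X-\mathrm itN$. Combining this with (11),

$$
|Y|\le t^2|X|+t|N|\le\lambda(2t^2+t)|Y|.
$$

Under (9), or when $\lambda=0$, this forces $Y=0$. Then $X=N=V=0$. Hence $v=0$ and the first two columns of $\Omega$ vanish, which gives $\omega=0$. ∎

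**Theorem 3.**

*(a) Consider any CDPR with $\varepsilon<1$ and any attitude $R_0$. If $m\le7$, there is an $R$ within distance $\pi/2$ of $R_0$ such that*

$$
\mu(R)\le\frac{\varepsilon}{1-\varepsilon}. \tag{12}
$$

*If $m\le8$, then (12) holds at some $R$ at distance $\pi$ from $R_0$.*

*(b) Disregard collisions, and consider any one of the following cases:*

- *$m=7$, and $\mathcal K$ is a closed ball about $\mathbf 1$ of radius less than $\pi/2$;*
- *$m=8$, and $\mathcal K$ is the set of attitudes with tilt at most $\vartheta_0<\pi$, which contains the ball of radius $\vartheta_0$ about $\mathbf 1$;*
- *$m=9$, and $\mathcal K=SO(3)$.*

*Then there are $b_i$, $u_i$ and $\mu_0>0$ such that the CDPR with $a_i=Lu_i$ satisfies $\mu\ge\mu_0$ on $\mathcal K$ for all sufficiently large $L$.*

*Proof.* (a) By repeating cables, assume that $m=7$ or $m=8$. Put $u_i=a_i/\|a_i\|$. The first step is to find an attitude in the stated range at which the distant cables (4) are not in closure.

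Let $\mathcal U\subset\mathbb R^m$ be spanned by the all-ones vector and the vectors $(u_1^{\mathsf T}v,\dots,u_m^{\mathsf T}v)$, $v\in\mathbb R^3$. If $\dim\mathcal U<4$, some $v\ne0$ makes all $u_i^{\mathsf T}v$ equal. Closure then fails at every attitude, by (P1). Otherwise, define the linear map

$$
F(\Omega)=(u_1^{\mathsf T}\Omega b_1,\dots,u_m^{\mathsf T}\Omega b_m)\bmod\mathcal U\ \in\ \mathbb R^m/\mathcal U\cong\mathbb R^{m-4}.
$$

If $F$ is singular at $R$, there are $\omega\neq0$ and $v$ for which the $m$ numbers $u_i^{\mathsf T}(v+\Omega b_i)$ are equal. One of the twists $\pm(v,\omega)$ then violates (P1). Lemma 4 provides such an $R$ when $m=7$, and Lemma 5 does so when $m=8$.

At this attitude there is a unit vector $\xi$ whose inner product with each $(u_i,Rb_i\times u_i/r)$ is nonpositive. Now

$$
\hat w_i=\frac{\|a_i\|}{\|d_i\|}\left(\begin{bmatrix}u_i\\ Rb_i\times u_i/r\end{bmatrix}-\begin{bmatrix}Rb_i/\|a_i\|\\0\end{bmatrix}\right). \tag{13}
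$$

The last vector has norm at most $\varepsilon$, and $\|a_i\|/\|d_i\|\le1/(1-\varepsilon)$. Hence $\xi^{\mathsf T}\hat w_i\le\varepsilon/(1-\varepsilon)$ for all $i$, which proves (12).

(b) By (13), the margin converges uniformly to that of the distant cables as $L\to\infty$. The latter is continuous in $R$, so it suffices to find distant cables in closure on the compact set $\mathcal K$.

*Seven cables.* Take three distant cables with $(u,b)$ equal to $(e_1,e_2)$, $(e_1,e_3)$ and $(e_2,e_3)$. Their moments satisfy

$$
\det\big[\,Re_2\times e_1,\ \ Re_3\times e_1,\ \ Re_3\times e_2\,\big]=-R_{11}R_{33}.
$$

Both diagonal entries are positive when the rotation angle is less than $\pi/2$. Lemma 3, with $b_0=0$, adds the other four cables.

*Eight cables.* Use the distant limit in Lemma 6.

*Nine cables.* Keep the eight attachment points of Lemma 6. Take $u_k=(2\cos\theta_k,\sin\theta_k,0)$ for $k\le5$, and $u_6=u_7=u_8=e_3$. Add a ninth cable with $u_9=e_1$ and $b_9=e_1+e_3$.

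These nine wrenches span $\mathbb R^6$ at every attitude. To see this, let $(v,\omega)$ be orthogonal to all of them. Cables 6–8 give $\Omega_{31}=\Omega_{32}=0$. Cable 5 has $u_5=2e_1$ and $b_5=e_1$, so cables 5 and 9 give $\Omega_{13}=0$. Cables 1–5 give (10) with $\lambda=0$, with $v_1$ and the first row of $\Omega$ doubled. By (1), $2\Omega_{11}+\Omega_{22}=0$ and $\Omega_{21}=2\Omega_{12}$. Thus

$$
\Omega=\begin{bmatrix}\alpha&\beta&0\\2\beta&-2\alpha&y\\0&0&z\end{bmatrix}
$$

for some real $\alpha,\beta,y,z$.

On the other hand, $\Omega\Omega^{\mathsf T}=\|\omega\|^2\mathbf 1-\omega\omega^{\mathsf T}$ has eigenvalues $\|\omega\|^2,\|\omega\|^2,0$. If $\alpha^2+\beta^2>0$, then $\det\Omega=0$ forces $z=0$. This gives

$$
\Omega\Omega^{\mathsf T}=\operatorname{diag}\{\alpha^2+\beta^2,\ 4(\alpha^2+\beta^2)+y^2,\ 0\},
$$

whose nonzero eigenvalues differ, a contradiction. Hence $\alpha=\beta=0$. Then $\Omega$ has rank at most one, so $\omega=0$. Since the $u_i$ span $\mathbb R^3$, also $v=0$.

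Now perturb the first five cables by setting

$$
u_k^\eta=u_k-\frac\eta5\big(3e_3+(1+2\cos2\theta_k)e_1\big),\qquad b_k^\eta=b_k-\frac\eta5\cos\theta_k\,e_3.
$$

Summing over $k\le5$ gives

$$
\begin{aligned}
\sum_k u_k^\eta&=-\eta(3e_3+e_1)=-\eta\sum_{j\ge6}u_j,\\
\sum_k u_k^\eta (b_k^{\eta})^{\mathsf T}&=-\eta\,e_1(e_1+e_3)^{\mathsf T}+O(\eta^2)=-\eta\sum_{j\ge6}u_jb_j^{\mathsf T}+O(\eta^2).
\end{aligned}
$$

Thus (7) holds with $k=5$ and $\sigma=0$. Lemma 2 gives closure on $SO(3)$ for small $\eta>0$. ∎

The rank calculation for nine cables exhibits a five-component error that is linear in the DCM and nowhere singular. The existence of such a map also follows from a computer-assisted result of Xu on phase retrieval in $\mathbb R^4$ [17].

Theorem 3 gives a precise form to the expectation in [4]. For seven cables and a small payload, a quarter turn is the limit for a workspace that must include rotations about all axes. An eighth cable raises this limit to a half turn. Nine is the least number of cables that can keep a fixed margin at all attitudes as $\varepsilon\to0$.

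### D. Unlimited Rotation About One Axis

The preceding obstructions do not exclude large rotations about a chosen axis. The next result shows that these need no extra cables, even when collisions are taken into account. The payload is idealized as a rigid wire, and the attachments swivel freely.

**Theorem 4.** *Let $L>1$, $x_k=\cos2\theta_k$ and $h_k=\cos2\theta_k+\sin2\theta_k$. Define seven cables by*

$$
\begin{aligned}
a_k&=(L\cos\theta_k,\ L\sin\theta_k,\ h_k),& b_k&=(x_k,\ 0,\ h_k),\qquad k=1,\dots,5,\\
a_6&=-a_7=(0,0,5),& b_6&=-b_7=(-\tfrac14,0,2).
\end{aligned}
$$

*Let the payload be the polygonal line through the $b_i$ in order of height. At every rotation about $e_3$, this CDPR is wrench-closed, its cables are pairwise disjoint, and each cable meets the payload only at its own attachment point.*

*Proof.* The heights $h_k=\sqrt2\cos(2\theta_k-\pi/4)$ are distinct, because $\pi/2$ is not a multiple of $2\pi/5$. They lie in $(-2,2)$. The first five cables remain in the horizontal planes at these heights. The other two occupy the height ranges $[2,5]$ and $[-5,-2]$. The payload has exactly one point at each height in $[-2,2]$. This proves the statements about collisions. All cable lengths are positive because $L>1$.

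Direct summation gives

$$
\sum a_i=\sum b_i=0,\qquad \sum a_ib_i^{\mathsf T}=25\,e_3e_3^{\mathsf T}.
$$

In particular, the $(3,1)$ entry vanishes because $\sum_{k\le5}h_kx_k=5/2$ and the two end cables contribute $-5/2$. Hence $\sum w_i=(0,\,25Re_3\times e_3)=0$ whenever $Re_3=e_3$.

By (P2), it remains to show that a twist orthogonal to all seven wrenches is zero. Let $\phi$ be the rotation angle, and put

$$
z=e^{\mathrm i\phi},\qquad V=v_1+\mathrm iv_2,\qquad T=\omega_2-\mathrm i\omega_1.
$$

For the horizontal cables, (3) reads

$$
\operatorname{Re}\big[(Le^{-\mathrm i\theta_k}-\bar zx_k)(V+h_kT+\mathrm i\omega_3zx_k)\big]=0.
$$

With $p=\operatorname{Re}(\bar zV)$ and $q=\operatorname{Re}(\bar zT)$, and using $e^{5\mathrm i\theta_k}=1$, this expands to

$$
\begin{aligned}
&L\operatorname{Re}\Big[\Big(\bar V+\tfrac12\big((1-\mathrm i)T+\mathrm i\omega_3z\big)\Big)e^{\mathrm i\theta_k}+\tfrac12\big((1+\mathrm i)T+\mathrm i\omega_3z\big)e^{2\mathrm i\theta_k}\Big]\\
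&\qquad=p\cos2\theta_k+\tfrac q2\,(1+\cos\theta_k-\sin\theta_k).
\end{aligned}
$$

By (1), the constant term gives $q=0$. Thus $T=\mathrm isz$ for some real $s$. The other two harmonics give

$$
\bar V=-\tfrac{\mathrm iz}2\big((1-\mathrm i)s+\omega_3\big),\qquad p=\tfrac{\mathrm izL}2\big((1+\mathrm i)s+\omega_3\big).
$$

The two brackets are complex conjugates, so $|p|=L|V|$. But $|p|\le|V|$ and $L>1$. Hence $V=0$ and both brackets vanish, which gives $s=\omega_3=0$ and therefore $\omega=0$. Cable 6 is not horizontal, so it gives $v_3=0$. ∎

## IV. CDPR NUMERICAL EXAMPLES

The numbers in this section come from the closed-form results above.

Consider first the eight-cable robot of Lemma 6 with $L=10$. It has $\varepsilon=0.1$, close to the value of about $0.096$ for the robot simulated in [4] at its initial position. Condition (9) becomes $(2t+5)(t-2)<0$. With collisions disregarded, this robot is therefore wrench-closed at every attitude with tilt below

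$$
2\arctan2\approx126.9^\circ,
$$

whatever its rotation about the vertical. The tensions $c_i\|d_i\|$ provide a balanced pretension in closed form.

This workspace contains every attitude at distance $\pi/2$ from $\mathbf 1$, where the DCM-based error of [4] with desired attitude $\mathbf 1$ is singular. It also contains a gimbal lock of every Euler-angle sequence, for every choice of fixed frames. Indeed, the locked attitudes form two circles $\{R:Rb=\pm a\}$ for some unit vectors $a,b$. The averages of $R$ over these circles are $\pm ab^{\mathsf T}$, so some locked attitude has $R_{33}\ge0$. The freedom to choose the attitude parameterization, advocated in [4], is thus needed for this robot if its whole wrench-closure workspace is to be used.

Table I lists the seven-cable robot of Theorem 4 with $L=3$. Any two cables are separated by at least $0.26$ length units throughout the rotation. The tensions $\|d_i\|$ are in equilibrium at every angle, and all winch exit points lie outside the convex hull of the region swept by the payload.

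**TABLE I.** Seven-cable CDPR with unlimited rotation about $e_3$.

| Cable | Winch exit point $a_i$ | Payload attachment $b_i$ |
|---|---|---|
| 1 | $(0.927,\ 2.853,\ -0.221)$ | $(-0.809,\ 0,\ -0.221)$ |
| 2 | $(-2.427,\ 1.763,\ -0.642)$ | $(0.309,\ 0,\ -0.642)$ |
| 3 | $(-2.427,\ -1.763,\ 1.260)$ | $(0.309,\ 0,\ 1.260)$ |
| 4 | $(0.927,\ -2.853,\ -1.397)$ | $(-0.809,\ 0,\ -1.397)$ |
| 5 | $(3,\ 0,\ 1)$ | $(1,\ 0,\ 1)$ |
| 6 | $(0,\ 0,\ 5)$ | $(-0.25,\ 0,\ 2)$ |
| 7 | $(0,\ 0,\ -5)$ | $(0.25,\ 0,\ -2)$ |

## V. CONCLUSION

This paper showed that the number of cables imposes limits on rotation about a fixed position that no choice of geometry can remove. Six legs always have a singular attitude, and eight ideal cables are necessary and sufficient for wrench closure at all attitudes when collisions are disregarded. In the small-payload limit, the sharp ranges are a quarter turn for seven cables, a half turn for eight, and all of $SO(3)$ for nine. Unlimited rotation about one axis needs only seven cables and can be collision-free.

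The impossibility results remain valid when collisions and tension limits are added. Among the constructions, only that of Theorem 4 accounts for collisions. Two questions are left open: the exact largest ball of attitudes for seven cables when the payload is not small, and the sharp ranges for rotation about all axes when collisions are forbidden.
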